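\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=28mm]{geometry}
\allowdisplaybreaks
\newcommand{\ii}{\mathrm{i}}
\newcommand{\drm}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\PW}{\mathit{PW}}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\title{How thin can a control set be for a parabolic equation in $L_1(\R^d)$?}
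\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study interior null-controllability in $L_1(\R^d)$ for parabolic equations given by a strongly elliptic operator of order $m$ with constant coefficients. Call a set $\gamma$-thin, $\gamma\geq0$, if on average over large cubes it can be covered by $O(\ln^\gamma(1/\eps))$ cubes of side $\eps$ per unit volume. We prove that the equation is null-controllable in every time from some $\gamma$-thin set if and only if $m(1+\gamma)>d$. If, in addition, $\gamma=0$ or $\gamma<d-1$, then for the best such sets the logarithm of the control cost is of exact order $T^{-d/(m(1+\gamma)-d)}$ as $T\to0$. On the dual side, there is a uniformly discrete set of points from which bounded solutions are final-state observable if and only if $m>d$.
\end{abstract}

\section{Introduction}

Let $A$ be a strongly elliptic differential operator of order $m$ with constant complex coefficients, lower order terms being permitted. The subject of this paper is the control system
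\begin{equation}\label{eq:system}
 \dot x(t)=-Ax(t)+\1_Eu(t),\quad t\in(0,T],\quad x(0)=x_0\in L_1(\R^d),
\end{equation}
where $E\subset\R^d$ is measurable and $u\in L_r((0,T);L_1(E))$ for a fixed $r\in[1,\infty]$. The system is \emph{null-controllable in time $T$} if every $x_0$ admits a control with $x(T)=0$. It is \emph{cost-uniformly approximately null-controllable in time $T$} if $\norm{x(T)}_{L_1}$ can be made arbitrarily small by controls of norm at most $C\norm{x_0}_{L_1}$, with $C$ independent of $x_0$ and of the accuracy.

Bombach, Gallaun, Seifert and Tautenhahn \cite{BGST} proved the second property for thick sets $E$, that is, for sets which fill a fixed proportion of every translate of some box. Their bound for the cost is the same in all spaces $L_p(\R^d)$, $1\leq p<\infty$, and its logarithm is $O(T^{-1/(m-1)})$ for small $T$. The case $p=1$ is nevertheless special, because a control can be concentrated on an arbitrarily small set without any increase of its $L_1$-norm. We therefore ask what remains of thickness in $L_1$: how thin can a control set be, and what does thinness cost?

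Lebesgue measure is too coarse for this question. We count instead the number $N_E(\eps)$ of cubes of side $\eps$ per unit volume which are needed to cover $E$, on average over large cubes, and call $E$ \emph{$\gamma$-thin} if $N_E(\eps)=O(\ln^\gamma(1/\eps))$. In Theorem~\ref{thm:control} we show that there is a $\gamma$-thin set from which \eqref{eq:system} is null-controllable in every time if and only if
\[
 m(1+\gamma)>d .
\]
In this case the logarithm of the cost is at least of order $T^{-d/(m(1+\gamma)-d)}$ for every $\gamma$-thin set, and this order is attained if $\gamma=0$ or $\gamma<d-1$. For $m>d$ it suffices to act on arbitrarily small balls around a suitable periodic set of points, whose density can be as low as we please. For the heat equation, controllability in any one time forces $N_E(\eps)\gtrsim\ln\ln(1/\eps)$ if $d=2$ and $N_E(\eps)\gtrsim\ln^{d/2-1}(1/\eps)$ if $d\geq3$, and the exponent $d/2-1$ is optimal.

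For the heat equation in $L_2(\R^d)$, thickness is necessary and sufficient \cite{EV,WWZZ}; for sufficiency in $L_p(\R^d)$, $1<p<\infty$, see \cite{GST,BGST}. It is known that observation in the supremum norm does not require positive measure. Conditions in terms of Hausdorff contents have been given for the heat equation in \cite{BM,GLMO,HWW,Xie}, with \cite{HWW} covering also the whole space. These results say that \emph{every} set slightly larger than a hypersurface is an observation set, whereas we ask when \emph{some} set of a given size is one. On an interval a single point can suffice \cite{Dolecki}. On bounded domains of higher dimension finitely many points never suffice for the heat equation, see \cite[Theorem~2.79]{Coron} and \cite[Proposition~3.3]{GLMO}. This led Green, Le~Balc'h, Martin and Orsoni \cite[Section~3]{GLMO} to look for small observation sets in cubes. They found closed countable ones, such as the closures of Cartesian powers of $\{k^{-\alpha}:k\in\N\}$, and this is the earlier work closest to ours. Sampling of heat flows on discrete subsets of $\R^d$ has been studied at a single time in \cite{WZZ}, and in space and time, for $d=1$ and fixed bandwidth, in \cite{AGHJKR}. We are not aware of an earlier necessary condition in terms of metric entropy, of matching bounds for the cost from thin sets, or of a positive result for uniformly discrete subsets of $\R^d$, $d\geq2$.

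Section~\ref{sec:results} contains the precise statements. By duality, Theorem~\ref{thm:control} follows from two results on final-state observability in $L_\infty(\R^d)$: the necessary conditions of Theorem~\ref{thm:necessary} and the constructions of Theorem~\ref{thm:sufficient}.

Theorem~\ref{thm:necessary} is proved in Section~\ref{sec:necessary}. The classical obstruction to observation by finitely many sensors is M\"untz's theorem. As there are infinitely many sensors here, we need a quantitative version which is linear in their number and can thus be divided by the volume. It is stated in abstract form in the appendix. Theorem~\ref{thm:sufficient} is proved in Section~\ref{sec:sufficient} by the strategy of \cite{LR,Miller}, using the dissipation estimate of \cite{BGST}. The uncertainty principle used in \cite{BGST} fails for periodic discrete sets. We replace it by an inequality which recovers a band-limited function $f$ from the values of $f,Af,A^2f,\dots$ on the set. Section~\ref{sec:discussion} lists what our results leave open.

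\section{Observability and null-controllability from thin sets}\label{sec:results}

Throughout, $a(\xi)=\sum_{\abs\alpha\leq m}a_\alpha\xi^\alpha$ is a complex polynomial on $\R^d$ of degree $m\in\N$ with
\begin{equation}\label{eq:elliptic}
 \re a(\xi)\geq c\abs\xi^m-\omega,\qquad\xi\in\R^d,
\end{equation}
where $c>0$ and, without loss of generality, $\omega\geq1$. In particular, $m$ is even. We put $A=a(-\ii\nabla)$ and $S_tf=k_t*f$, where $k_t$ is the inverse Fourier transform of $\e^{-ta}$. On every bounded time interval $(0,T_0]$ one has $\abs{k_t(x)}\leq c_1t^{-d/m}\exp(-c_2(\abs x^m/t)^{1/(m-1)})$ with $c_1,c_2>0$, see \cite{ER} or \cite[Section~2]{BGST}. Hence there is $M=M(a,T_0)\geq1$ with
\begin{equation}\label{eq:kernel}
 \int_{\R^d}\e^{\abs x}\abs{k_t(x)}\drm x\leq M,\qquad0<t\leq T_0 .
\end{equation}
Let $\PW_\lambda$ be the space of all $f\in L_\infty(\R^d)$ whose Fourier transform is supported in $[-\lambda,\lambda]^d$. On this space Bernstein's inequality $\sup\abs{\partial_jf}\leq\lambda\sup\abs f$ holds along each line parallel to the $j$-th axis. In particular, $\lambda^{-m}A$ is bounded on $\PW_\lambda$ uniformly in $\lambda\geq1$.

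For $F\subset\R^d$ and continuous $g$ we write $\norm g_F=\sup_{x\in F}\abs{g(x)}$. For $r\in[1,\infty]$ we denote by $C_r(F,T)$ the least $C$ such that
\[
 \norm{S_Tf}_\infty\leq C\,\bigl\lVert t\mapsto\norm{S_tf}_F\bigr\rVert_{L_r(0,T)}\qquad\text{for all }f\in L_\infty(\R^d),
\]
and set $C_r(F,T)=\infty$ if there is none. By H\"older's inequality,
\begin{equation}\label{eq:hoelder}
 C_\infty(F,T)\leq T^{1/r}C_r(F,T)\leq T\,C_1(F,T).
\end{equation}

\begin{Definition}
For $F\subset\R^d$ let $F_\eps=F+(-\eps,\eps)^d$ and
\[
 N_F(\eps)=\eps^{-d}\limsup_{R\to\infty}\ \sup_{x\in\R^d}\frac{\abs{F_\eps\cap(x+[0,R]^d)}}{R^d}.
\]
Given $\gamma\geq0$, we call $F$ \emph{$\gamma$-thin} if $N_F(\eps)=O(\ln^\gamma(1/\eps))$ as $\eps\to0$.
\end{Definition}

A set and its closure have the same function $N_F$. Uniformly discrete sets, that is, sets whose points have distances bounded from below, are $0$-thin. We abbreviate
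\[
 \nu=\frac d{1+\gamma}\qquad\text{and, if }\nu<m,\qquad\vartheta=\frac\nu{m-\nu}=\frac d{m(1+\gamma)-d}.
\]

\begin{Theorem}\label{thm:necessary}
Let $F\subset\R^d$, $r\in[1,\infty]$ and $\gamma\geq0$.
\begin{enumerate}[(a)]
\item If $d\geq m$ and $C_r(F,T)<\infty$ for some $T>0$, then there is $K>0$ such that for all sufficiently small $\eps>0$
\begin{equation}\label{eq:entropy}
 N_F(\eps)\geq\frac1K\begin{cases}\ln^{d/m-1}(1/\eps)&\text{if }d>m,\\ \ln\ln(1/\eps)&\text{if }d=m.\end{cases}
\end{equation}
\item If $F$ is $\gamma$-thin and $m(1+\gamma)=d$, then $C_r(F,T)=\infty$ for all sufficiently small $T$.
\item If $F$ is $\gamma$-thin and $m(1+\gamma)>d$, then there is $K>0$ such that $C_r(F,T)\geq\exp(T^{-\vartheta}/K)$ for all sufficiently small $T$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{thm:sufficient}
Let $\gamma=0$ or $0<\gamma<d-1$, and assume $m(1+\gamma)>d$. Then there are a countable $\gamma$-thin set $F$, depending on $a$, and $K>0$ such that
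\[
 C_r(F,T)\leq\exp(KT^{-\vartheta})\qquad\text{for all }T\in(0,1],\ r\in[1,\infty].
\]
If $\gamma=0$, then $F$ can be chosen as a union of $m^d$ translates of one lattice, with arbitrarily small density.
\end{Theorem}

\begin{Remark}[Point sensors]
By the two theorems, a uniformly discrete set $F$ with $C_r(F,T)<\infty$ for some $T$ exists if and only if $m>d$, and then there is one which works for all $T$. Thus such sets exist for $\partial_t+\Delta^2$ exactly in dimensions $d\leq3$, and for the heat equation exactly on the line. Their optimal blow-up exponent is $d/(m-d)$. At the other end of the range, $\vartheta$ tends to the exponent $1/(m-1)$ obtained for thick sets in \cite{BGST} as $\gamma\to d-1$.
\end{Remark}

We turn to \eqref{eq:system}, whose mild solution is $x(t)=S_tx_0+\int_0^tS_{t-\tau}\1_Eu(\tau)\drm\tau$. Let $\Cost_r(E,T)$ be the infimum of all $C$ such that each $x_0$ is steered to $x(T)=0$ by some $u$ with $\norm u_{L_r((0,T);L_1(E))}\leq C\norm{x_0}_{L_1}$. By the open mapping theorem it is finite whenever the system is null-controllable in time $T$.

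\begin{Theorem}\label{thm:control}
Let $r\in[1,\infty]$ and $\gamma\geq0$.
\begin{enumerate}[(a)]
\item If $d\geq m$ and \eqref{eq:system} is cost-uniformly approximately null-controllable in some time, then $E$ satisfies \eqref{eq:entropy}.
\item A measurable $\gamma$-thin set $E$ from which \eqref{eq:system} is null-controllable in every time exists if and only if $m(1+\gamma)>d$. It can then be chosen open and of arbitrarily small measure.
\item Let $m(1+\gamma)>d$. Every measurable $\gamma$-thin set $E$ satisfies
\[
 \liminf_{T\to0}T^\vartheta\ln\Cost_r(E,T)>0 .
\]
If $\gamma=0$ or $\gamma<d-1$, the set in (b) can be chosen such that
\[
 \limsup_{T\to0}T^\vartheta\ln\Cost_r(E,T)<\infty .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:control} (assuming Theorems~\ref{thm:necessary} and \ref{thm:sufficient})]
Let $E^*\subset\overline E$ be the support of the measure $\1_E\drm x$, so that $\norm g_{L_\infty(E)}=\norm g_{E^*}$ for continuous $g$. The dual semigroup has the symbol $a(-\,\cdot)$, which also satisfies \eqref{eq:elliptic}. Let $C'(T)$ be the constant $C_{r'}(E^*,T)$ for this symbol, where $1/r+1/r'=1$. By Douglas' lemma, \eqref{eq:system} is cost-uniformly approximately null-controllable in time $T$ with constant $C$ if and only if $C'(T)\leq C$; see \cite{Carja,Vieru} and the proof of \cite[Theorem~2.4]{BGST}. In particular, $\Cost_r(E,T)\geq C'(T)$. Since $N_{E^*}\leq N_E$, Theorem~\ref{thm:necessary} gives (a), the necessity in (b), and the lower bound in (c).

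Suppose next that $C'(T)<\infty$ for all $T\leq1$. A standard iteration then yields exact controls. Let $\norm{x_0}_{L_1}=1$, $T\leq1$, $t_j=(1-2^{-j})T$ and $c_j=C'(t_{j+1}-t_j)$ for $j\geq0$. On $(t_j,t_{j+1})$ we choose a control of norm at most $c_j\norm{x(t_j)}_{L_1}$ such that $\norm{x(t_{j+1})}_{L_1}\leq2^{-j-1}/(1+c_{j+1})$. The concatenated control has norm at most $c_0+1$, and $x(T)=0$ by continuity. Hence
\begin{equation}\label{eq:exact}
 \Cost_r(E,T)\leq1+C'(T/2),\qquad T\leq1 .
\end{equation}
For $T>1$ we extend the control by zero.

Now let $F$ be the set given by Theorem~\ref{thm:sufficient} for $a(-\,\cdot)$. We enumerate its points and let $E$ be a union of open balls around them, with radii tending to zero so fast that $\abs E$ is as small as desired. Up to a bounded set, $E_\eps$ is contained in $F_{2\eps}$, so $E$ is $\gamma$-thin. Since $F\subset E^*$, Theorem~\ref{thm:sufficient} and \eqref{eq:exact} give the upper bound in (c), and also the sufficiency in (b) if $\gamma=0$ or $\gamma<d-1$. For the remaining $\gamma$ we use a $\gamma'$-thin set, with $\gamma'=0$ if $m>d$ and $\gamma'\in(d/m-1,d-1)$ otherwise.
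\end{proof}

\section{Proof of Theorem~\ref{thm:necessary}}\label{sec:necessary}

From now on $K\geq1$ denotes a constant which may be enlarged from one occurrence to the next. Numbered constants keep their value within a proof. All three parts of the theorem follow from one estimate.

\begin{Proposition}\label{prop:count}
For every $T_0\geq1$ there is $K_0\geq3$, depending only on $a$ and $T_0$, with the following property. Let $F\subset\R^d$, $T\in(0,T_0]$, $1\leq C<\infty$ and $C_\infty(F,T)\leq C$. If $\lambda\geq K_0$ and $s:=\ln(C\lambda)/T\leq\lambda^m$, then
\[
 N_F\bigl(\e^{-K_0\lambda^mT}\bigr)\geq\frac I{K_0T},\qquad\text{where}\quad I=\int_{\abs\xi\leq\lambda}\frac{\drm\xi}{s+\abs\xi^m}.
\]
\end{Proposition}

\begin{proof}
In this proof $K$ depends only on $a$ and $T_0$, and $K_0$ is taken large compared with all these constants. Put $\Lambda=\lambda^mT$ and $\eps=\e^{-K_0\Lambda}$. The assumptions give
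\begin{equation}\label{eq:sizes}
 \Lambda\geq1,\qquad C\lambda\leq\e^\Lambda,\qquad s\geq4\omega,\qquad\lambda^{d-m}/K\leq I\leq K\lambda^dT .
\end{equation}

\emph{Step 1: A finite set of sensors.} Let $W=\lceil\lambda^{m+1}\rceil$ and $R=W^{2d+2}$. It suffices to prove $\eps^{-d}\abs{F_\eps\cap Q}\geq R^dI/(K_0T)$ for every translate $Q$ of $[0,R]^d$. Translating $F$, we may assume $Q=[0,R]^d$. Put
\[
 Q_j=(jW,R-jW)^d\quad(j=1,2),\qquad Z=Q\setminus Q_2,\qquad G=Z\cap(4dW^2)^{-1}\Z^d .
\]
The layer $Z$ is a union of at most $4dWR^{d-1}$ closed unit cubes, so $\#G\leq KR^d/W$. Let $X$ be a maximal subset of $F\cap Q_1$ which is $\eps$-separated in the maximum norm. Then $\#X\leq\eps^{-d}\abs{F_\eps\cap Q}$. We claim that $n=\#(X\cup G)$ satisfies
\begin{equation}\label{eq:claim}
 n\geq\frac{R^dI}{KT}.
\end{equation}
This proves the proposition, because $\#G\leq K\lambda^{-2}R^dI/T$ by \eqref{eq:sizes}. In the proof of \eqref{eq:claim} we may assume $n\leq R^dI/T$, and hence $n\leq\lambda^K$.

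\emph{Step 2: Observability of periodic solutions.} Let $\Xi=\{\xi\in(2\pi/R)\Z^d:\abs\xi\leq\lambda\}$, and let $V\subset\PW_\lambda$ be the span of the functions $\e^{\ii\xi\cdot x}$, $\xi\in\Xi$. We have $\#\Xi\leq\lambda^K$, and Fourier coefficients are bounded by the supremum norm. Therefore all $v\in V$ satisfy
\begin{equation}\label{eq:modes}
 \norm v_\infty\leq\lambda^K\e^{K\Lambda}\norm{S_Tv}_\infty\qquad\text{and}\qquad\norm{S_tv}_\infty\leq\lambda^K\e^{\omega t}\norm{S_Tv}_\infty\quad(t\geq T).
\end{equation}
Let $y(t)=((S_tv)(x))_{x\in X\cup G}\in\C^n$. We show that
\begin{equation}\label{eq:periodic}
 \norm{S_Tv}_\infty\leq C\lambda^K\norm y_{L_2(0,T)},\qquad v\in V.
\end{equation}

Recall Markov's inequality $\norm{P'}_{[0,1]}\leq2W^2\norm P_{[0,1]}$ for polynomials of degree less than $W$. It implies that on each unit cube of $Z$ a polynomial in $d$ variables of degree less than $W$ is bounded by twice its maximal modulus on the points of $G$ in that cube. On such a cube, any $w\in V$ differs from its Taylor polynomial of degree $W-1$ by at most $(d\lambda)^W\norm w_\infty/W!\leq\e^{-W}\norm w_\infty$. Thus $\norm w_Z\leq2\norm w_G+3\e^{-W}\norm w_\infty$. Moreover, $\norm w_{F\cap Q_1}\leq\norm w_X+d\eps\lambda\norm w_\infty$ by the maximality of $X$. With
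\[
 \mu=\sup_{0\leq t\leq T}\norm{S_tv}_{X\cup G}+(\e^{-W}+\eps\lambda)\norm v_\infty
\]
we conclude that $\abs{S_tv}\leq K\mu$ on $Z\cup(F\cap Q_1)$ for $0\leq t\leq T$.

Let $f=\1_Qv$ and $0<t\leq T$. By \eqref{eq:kernel},
\begin{align*}
 \abs{S_tf-S_tv}&\leq M\e^{-W}\norm v_\infty\leq K\mu&&\text{on }Q_1,\\
 \abs{S_tf}&\leq M\norm v_Z+M\e^{-W}\norm v_\infty\leq K\mu&&\text{on }\R^d\setminus Q_1 .
\end{align*}
Hence $\norm{S_tf}_F\leq K\mu$, and the assumed observability gives $\norm{S_Tf}_\infty\leq KC\mu$. As $S_Tv$ is periodic and $Q=Q_1\cup Z$, it follows that $\norm{S_Tv}_\infty\leq KC\mu$.

Markov's inequality also gives $\norm P_{[0,T]}\leq4WT^{-1/2}\norm P_{L_2(0,T)}$ if $\deg P<W$. On $[0,T]$, each component of $y$ differs from its Taylor polynomial of degree $W-1$ by at most $M(K\Lambda)^W\norm v_\infty/W!\leq\e^{-W}\norm v_\infty$. Since $1/T\leq\lambda^m$, we obtain
\[
 \norm{S_Tv}_\infty\leq KC\mu\leq C\lambda^K\norm y_{L_2(0,T)}+C\lambda^K(\e^{-W}+\eps)\norm v_\infty .
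\]
By \eqref{eq:sizes} and \eqref{eq:modes}, the last term is at most $\e^{K\Lambda}(\e^{-\lambda\Lambda/T_0}+\e^{-K_0\Lambda})\norm{S_Tv}_\infty\leq\frac12\norm{S_Tv}_\infty$. This proves \eqref{eq:periodic}.

\emph{Step 3: Counting.} By \eqref{eq:modes} and \eqref{eq:periodic}, the map $v\mapsto y$ is injective and, as $n\leq\lambda^K$,
\[
 \abs{y(t)}\leq C\lambda^K\e^{\omega t}\norm y_{L_2(0,T)},\qquad t\geq T.
\]
Let $\sigma=K_1s$ with $K_1\geq1$, and $z(t)=\e^{-\sigma t}y(t)$. Since $\sigma\geq4\omega\geq4$,
\[
 \norm z_{L_2(2T,\infty)}\leq C\lambda^K\e^{-2(\sigma-\omega)T}\e^{\sigma T}\norm z_{L_2(0,T)}\leq C\lambda^K(C\lambda)^{-K_1/2}\norm z_{L_2(0,T)} .
\]
We fix $K_1$, depending only on $a$ and $T_0$, such that the factor on the right is at most $1/2$. Theorem~\ref{thm:muentz}, applied to $A+\sigma$ on $V$ with $\tau=2T$, yields
\[
 \sum_{\xi\in\Xi}\re\frac1{a(\xi)+\sigma}\leq4nT .
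\]
By \eqref{eq:elliptic}, both $\re a(\xi)+\sigma$ and $\abs{a(\xi)+\sigma}$ are comparable to $s+\abs\xi^m$. Moreover, rounding each point of $[0,\infty)^d$ down to a point of $(2\pi/R)\Z^d$ shows that $\sum_{\xi\in\Xi}(s+\abs\xi^m)^{-1}\geq(R/4\pi)^dI$. This proves \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
By \eqref{eq:hoelder} it suffices to treat $r=\infty$. We consider a time $T$ for which $C=\max\{1,C_\infty(F,T)\}$ is finite.

For (a) we keep $T$ fixed and take $T_0=\max\{1,T\}$. For all large $\lambda$ we have $s\leq\lambda^{m/2}$, so Proposition~\ref{prop:count} applies and
\[
 I\geq\frac12\int_{\sqrt\lambda\leq\abs\xi\leq\lambda}\frac{\drm\xi}{\abs\xi^m}\geq\frac1K\begin{cases}\lambda^{d-m}&\text{if }d>m,\\ \ln\lambda&\text{if }d=m.\end{cases}
\]
Substituting $\lambda^m=\ln(1/\eps)/(K_0T)$ gives \eqref{eq:entropy}.

For (b) and (c) let $T\leq T_0=1$. Since $F$ is $\gamma$-thin and $N_F(\eps)\leq\eps^{-d}$, we have $N_F(\eps)\leq K\ln^\gamma(1/\eps)$ for all $\eps\leq1/\e$. Under the assumptions of Proposition~\ref{prop:count} it follows that $\lambda^{d-m}\leq KT(\lambda^mT)^\gamma$. Thus there is $K_2$, depending only on $a$, $\gamma$ and $F$, such that for $\lambda\geq K_0$
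\begin{equation}\label{eq:alternative}
 \ln(C\lambda)\leq\lambda^mT\quad\Longrightarrow\quad\lambda^\nu\leq K_2\lambda^mT .
\end{equation}
If $\nu=m$, taking $\lambda$ large shows that $T\geq1/K_2$, which proves (b). If $\nu<m$, let $T$ be small and $\lambda=(2K_2T)^{-1/(m-\nu)}$. Then $\lambda^mT=\lambda^\nu/(2K_2)$, so the conclusion of \eqref{eq:alternative} fails. Therefore
\[
 \ln C>\frac{\lambda^\nu}{2K_2}-\ln\lambda\geq\frac{(2K_2T)^{-\vartheta}}{4K_2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:sufficient}}\label{sec:sufficient}

For $\lambda\geq1$ we write $B=\lambda^{-m}A$ and $\kappa=\lambda^\nu$. Constants in this section never depend on $\lambda$, $f$ or $T$. Our substitute for the uncertainty principle is the inequality
\begin{equation}\label{eq:UP}
 \norm f_\infty\leq\e^{K\kappa}\max_{0\leq j\leq K\kappa}\norm{B^jf}_F\qquad\text{for all }\lambda\geq1,\ f\in\PW_\lambda .
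\end{equation}
Since $\PW_\lambda$ increases with $\lambda$, it is enough to verify \eqref{eq:UP} along an increasing geometric sequence of values of $\lambda$. We first show that it implies observability, and then construct sets which satisfy it.

\begin{Proposition}\label{prop:LR}
If $F$ satisfies \eqref{eq:UP} and $\nu<m$, then $C_1(F,T)\leq\exp(KT^{-\vartheta})$ for $T\in(0,1]$.
\end{Proposition}

\begin{proof}
Let $\tau=\lambda^{\nu-m}\leq1$. We first show
\begin{equation}\label{eq:short}
 \norm f_\infty\leq\e^{K\kappa}\int_0^\tau\norm{S_tf}_F\drm t,\qquad f\in\PW_\lambda .
\end{equation}
For $x\in F$, the function $t\mapsto(S_{\tau t}f)(x)$ has the Taylor coefficients $(-\kappa)^j(B^jf)(x)/j!$. On $[0,1]$ it differs from its Taylor polynomial of degree $N-1$ by at most $(K\kappa/N)^N\norm f_\infty$. The coefficients of a polynomial $P$ of degree less than $N$ are bounded by $16^N\norm P_{L_1(0,1)}$. (Expand $P$ in the Legendre polynomials of $[0,1]$. The $l$-th of them is bounded by $1$, has squared $L_2$-norm $1/(2l+1)$, and has coefficients bounded by $8^l$.) Moreover, $1/\tau\leq\e^{K\kappa}$, and $j!\,\kappa^{-j}\leq\e^{K\kappa}$ for the indices $j$ in \eqref{eq:UP}. Hence there is $K_1\geq1$ such that for all integers $N>K_1\kappa$
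\[
 \norm f_\infty\leq\e^{K_1\kappa}16^N\int_0^\tau\norm{S_tf}_F\drm t+\e^{K_1\kappa}\Bigl(\frac{K_1\kappa}N\Bigr)^N\norm f_\infty .
\]
For $N=\lceil8K_1\kappa\rceil$ the last term can be absorbed, and \eqref{eq:short} follows.

The rest is the telescoping argument of Miller \cite{Miller}. By \cite[Proposition~3.2]{BGST} there are Fourier multipliers $P_\lambda\colon L_\infty(\R^d)\to\PW_\lambda$ and constants $c',\lambda^*>0$ such that
\[
 \norm{(\operatorname{Id}-P_\lambda)S_tf}_\infty\leq K\e^{-c't\lambda^m}\norm f_\infty,\qquad f\in L_\infty(\R^d),\ \lambda>\lambda^*,\ t\geq0 .
\]
Let $0<h\leq1$, $\lambda>\max\{1,\lambda^*\}$ and $\tau\leq h/2$. We use $\norm{S_hf}_\infty\leq M\norm{S_{h/2}f}_\infty$, apply \eqref{eq:short} to $P_\lambda S_{h/2}f$, and remove $P_\lambda$ on both sides by the last estimate. This gives
\[
 \e^{-K_2\kappa}\norm{S_hf}_\infty\leq\int_0^h\norm{S_tf}_F\drm t+\e^{-c'h\lambda^m/2}\norm f_\infty .
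\]
Choose $\lambda=(K_3/h)^{1/(m-\nu)}$, so that $\tau=h/K_3$, $h\lambda^m=K_3\kappa$ and $\kappa=(K_3/h)^\vartheta$. We fix $K_3$ so large that this choice is admissible and $c'K_3/2\geq2^\vartheta K_2$. With $w(h)=\exp(-K_2(K_3/h)^\vartheta)$, and with $S_hf$ in place of $f$, we get
\[
 w(h)\norm{S_{2h}f}_\infty-w(h/2)\norm{S_hf}_\infty\leq\int_h^{2h}\norm{S_tf}_F\drm t .
\]
Summation over $h=2^{-j}T$, $j\geq1$, shows that $C_1(F,T)\leq1/w(T/2)$.
\end{proof}

\subsection{Unions of lattices}

Sampling on a lattice confuses frequencies which are congruent modulo the dual lattice. Powers of $A$ tell them apart if the values of $a$ are distinct. For the Laplacian and $\Z^d$, $d\geq2$, arbitrarily many of these values coincide. The next lemma shows that this does not happen for a generic rectangular lattice, uniformly over all its cosets. Let $J=m^d$, fix $\eta>0$, and put $g_s=\eta\operatorname{diag}(s,s^2,\dots,s^d)$.

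\begin{Lemma}\label{lem:generic}
For almost every $s\in[1,2]$ there is $K_*>0$ such that for all $\lambda\geq2$ and all distinct $\xi^0,\dots,\xi^J\in[-2\lambda,2\lambda]^d$ which are congruent modulo $g_s\Z^d$
\[
 \max_{1\leq i\leq J}\abs{a(\xi^i)-a(\xi^0)}\geq\lambda^{-K_*}.
\]
\end{Lemma}

\begin{proof}
Let $b$ be the real polynomial $\re a$ and $b_m$ its homogeneous part of degree $m$. For $R\geq J$ let $\mathcal K_R$ be the compact set of tuples $\mathbf k=(k^0,\dots,k^J)$ of points of $\R^d$ with $k^0=0$ and $1\leq\abs{k^i-k^j}_\infty\leq R$ for $i\neq j$. Consider the continuous function
\[
 \phi_R(s,\mathbf k)=\min_{\abs\xi_\infty\leq R}\ \max_i\ \abs{b(\xi+g_sk^i)-b(\xi)} .
\]

We claim that $\phi_R(\cdot,\mathbf k)$ does not vanish identically on any interval $U\subset[1,2]$ of positive length. Let $z\in\C^d\setminus\{0\}$, with last non-zero coordinate $z_j$. The polynomial $s\mapsto b_m(g_sz)$ has the leading term $\eta^mb_m(e_j)z_j^ms^{jm}$, and $b_m(e_j)\geq c$. So it has only finitely many zeros. We can therefore choose $s_1,\dots,s_d\in U$ successively such that the form $b_m(g_{s_l}\,\cdot)$ vanishes identically on no irreducible component of the common zero set in $\mathbb P^{d-1}(\C)$ of the preceding forms. Each step lowers the dimension, so these $d$ forms have no common projective zero. If $\phi_R(\cdot,\mathbf k)$ vanished on $U$, there would be points $\zeta^l\in\R^d$ such that the equations
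\[
 b(\zeta^l+g_{s_l}z)-b(\zeta^l)=0,\qquad l=1,\dots,d,
\]
have the $m^d+1$ solutions $k^0,\dots,k^J$. They have degree $m$ and no common solution at infinity, so this contradicts B\'ezout's theorem.

We now use three facts from \cite[Chapter~2]{BCR}. Minima and maxima of semialgebraic functions over semialgebraic families of sets are semialgebraic. A semialgebraic function of one variable grows at most polynomially at infinity. Finally, the members of a semialgebraic family of subsets of $\R$ have a bounded number of connected components.

Let $\psi(R)$ be the minimum of $\max_{s\in U}\phi_R(s,\mathbf k)$ over all $\mathbf k\in\mathcal K_R$ and all closed intervals $U\subset[1,2]$ of length $R^{-dJ-1}$. By the claim and compactness, $\psi$ is positive. As $1/\psi$ is semialgebraic, there is $N\in\N$ with $\psi(R)\geq R^{-N}$ for large $R$. For such $R$, each set $\{s\in[1,2]:\phi_R(s,\mathbf k)<R^{-N}\}$ consists of at most $K$ intervals of length at most $R^{-dJ-1}$. The union of these sets over the at most $(2R+1)^{dJ}$ integer tuples in $\mathcal K_R$ has measure at most $K/R$. By the Borel--Cantelli lemma, almost every $s$ satisfies $\phi_R(s,\mathbf k)\geq R^{-N}$ for all sufficiently large powers of two $R$ and all integer tuples $\mathbf k\in\mathcal K_R$. It remains to take $k^i=g_s^{-1}(\xi^i-\xi^0)$ and a power of two $R\in[K\lambda,2K\lambda]$, with $K$ large depending on $s$ and $\eta$.
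\end{proof}

Resolving aliased frequencies by samples in time and by a few shifted lattices is a familiar idea in dynamical sampling, cf.\ \cite{AGHJKR}. Here one set has to serve for all bandwidths.

\begin{Proposition}\label{prop:lattice}
There are unions $F$ of $m^d$ translates of a lattice, of arbitrarily small density, which satisfy \eqref{eq:UP} with $\nu=d$.
\end{Proposition}

\begin{proof}
Fix $s$ as in Lemma~\ref{lem:generic}, and let $\Gamma^*=g_s\Z^d$ and $\Gamma=2\pi g_s^{-1}\Z^d$. For $\zeta\in\Gamma^*\setminus\{0\}$ and $\delta>0$, the set of $v\in[0,1]^d$ with $\abs{\e^{\ii v\cdot\zeta}-1}<\delta$ has measure at most $K\delta$. As $\sum_{\zeta\neq0}\abs\zeta^{-d-1}<\infty$, there is $v$ with
\begin{equation}\label{eq:dioph}
 \abs{\e^{\ii v\cdot\zeta}-1}\geq\abs\zeta^{-d-1}/K,\qquad\zeta\in\Gamma^*\setminus\{0\}.
\end{equation}
We put $F=\Gamma+\{0,v,\dots,(J-1)v\}$. Its density tends to zero with $\eta$. Let $\lambda\geq2$ and $\kappa=\lambda^d$.

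\emph{Step 1: An interpolating multiplier.} Let $\theta\in[-2\lambda,2\lambda]^d$, and let $\Xi$ be the set of points of $(\theta+\Gamma^*)\cap[-2\lambda,2\lambda]^d$ other than $\theta$. Then $\#\Xi\leq K\kappa$. Put
\[
 \Xi'=\{\xi\in\Xi:\abs{a(\xi)-a(\theta)}<\lambda^{-K_*}\},\qquad\Xi''=\Xi\setminus\Xi' .
\]
By Lemma~\ref{lem:generic}, $\#\Xi'<J$. The function
\[
 q(\zeta)=\prod_{\xi\in\Xi'}\frac{\e^{\ii v\cdot\zeta}-\e^{\ii v\cdot\xi}}{\e^{\ii v\cdot\theta}-\e^{\ii v\cdot\xi}}\ \prod_{\xi\in\Xi''}\frac{\lambda^{-m}(a(\zeta)-a(\xi))}{\lambda^{-m}(a(\theta)-a(\xi))}
 =\sum_{l=0}^{J-1}\sum_{j=0}^{\#\Xi''}q_{lj}\,\e^{\ii lv\cdot\zeta}\bigl(\lambda^{-m}a(\zeta)\bigr)^j
\]
equals $1$ at $\theta$ and vanishes on $\Xi$. We claim that, uniformly in $\theta$,
\begin{equation}\label{eq:coeff}
 \sum_{l,j}\abs{q_{lj}}\leq\e^{K\kappa}.
\end{equation}
The numerators contribute at most $K^{\#\Xi}$, and the denominators of the first product contribute at most $\lambda^K$ by \eqref{eq:dioph}. The set $\Xi''$ is covered by $K\lambda^{d-1}$ lines parallel to $e_1$. Since $\abs{a_{me_1}}\geq c$, factorising $a-a(\theta)$ on such a line and taking real parts of the roots gives real numbers $x_1,\dots,x_m$ with
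\[
 \lambda^{-m}\abs{a(\xi)-a(\theta)}\geq c\prod_{i=1}^m\frac{\abs{\xi_1-x_i}}\lambda
\]
on this line. At most $K$ points of $\Xi''$ on the line satisfy $\abs{\xi_1-x_i}<1$ for some $i$, and at each of them the left-hand side is at least $\lambda^{-K_*-m}$. For every $i$ and $n\in\N$, at most $K$ points satisfy $n\leq\abs{\xi_1-x_i}<n+1$, and $\prod_{1\leq n\leq\lambda}(n/\lambda)\geq\e^{-\lambda}$. As the line contains at most $K\lambda$ points of $\Xi''$, the product of its denominators has modulus at least $\e^{-K\lambda}$. This proves \eqref{eq:coeff}. By Cauchy's estimates, the derivatives of $q$ up to order $d+1$ are then bounded by $\e^{K\kappa}$ on $[-4\lambda,4\lambda]^d$.

\emph{Step 2: Sampling.} Let $0<\delta\leq1$. If $\psi$ is smooth and supported in $[-2,2]^d$, the Fourier multiplier with symbol $\psi((\cdot-\xi)/\delta)$ has a kernel bounded by
\begin{equation}\label{eq:multiplier}
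 K\norm\psi_{C^{d+1}}\,\delta^d(1+\delta\abs x)^{-d-1}.
\end{equation}
Fix $\varphi\in C_{\mathrm c}^\infty((-1,1)^d)$ with $\sum_{k\in\Z^d}\varphi(\cdot-k)=1$, and let $\Pi_\xi$ be this multiplier for $\psi=\varphi$. Let $f\in\PW_\lambda$ and $\mu=\sup_\xi\norm{\Pi_\xi f}_\infty<\infty$. Only $\xi\in[-2\lambda,2\lambda]^d$ contribute to the supremum, and $\norm f_\infty\leq(K\lambda/\delta)^d\mu$.

For $\theta$ and $q$ as in Step 1 put $g=q(-\ii\nabla)f=\sum q_{lj}(B^jf)(\cdot+lv)$. By \eqref{eq:coeff}, $\norm g_\Gamma\leq\e^{K\kappa}\Omega$, where $\Omega=\max_{j\leq K\kappa}\norm{B^jf}_F$. Poisson's summation formula gives
\[
 \operatorname{vol}(\R^d/\Gamma)\sum_{y\in\Gamma}g(y)\delta_y=\sum_{\zeta\in\Gamma^*}\e^{-\ii\zeta\cdot x}g
\]
in the sense of tempered distributions, where $\delta_y$ is the point mass at $y$. Applying $\Pi_\theta$ and using \eqref{eq:multiplier} on the left, we find
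\[
 \Bigl\lVert\sum_{\xi\in\Xi\cup\{\theta\}}\e^{\ii(\theta-\xi)\cdot x}\,\Pi_\xi g\Bigr\rVert_\infty\leq K\norm g_\Gamma .
\]
Next we use \eqref{eq:multiplier} with $\psi=(q(\xi+\delta\,\cdot)-q(\xi))\tilde\varphi$, where $\tilde\varphi\in C_{\mathrm c}^\infty((-2,2)^d)$ equals $1$ on $[-1,1]^d$. This shows $\norm{\Pi_\xi g-q(\xi)\Pi_\xi f}_\infty\leq\delta\e^{K\kappa}\mu$ for $\xi\in\Xi\cup\{\theta\}$. Since $q(\theta)=1$ and $q=0$ on $\Xi$, it follows that
\[
 \norm{\Pi_\theta f}_\infty\leq\e^{K_1\kappa}(\Omega+\delta\mu),
\]
with $K_1$ independent of $\theta$ and $\delta$. We take the supremum over $\theta$ and choose $\delta=\e^{-K_1\kappa}/2$. Then $\mu\leq2\e^{K_1\kappa}\Omega$, and \eqref{eq:UP} follows.
\end{proof}

\subsection{Cantor sets on sparse hyperplanes}

For $\gamma>0$ we use a separate set for each frequency scale. It lies on hyperplanes which move further apart as the frequency grows. Between them we solve the equation sideways by a power series, as in the flatness approach \cite{MRR}. Along them we use polynomial interpolation, as in \cite[Section~3]{GLMO}, on finite versions of the Cantor sets in \cite[Example~3.3]{HWW}.

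\begin{Proposition}\label{prop:cantor}
Let $0<\gamma<d-1$. There is a countable $\gamma$-thin set $F$ which satisfies \eqref{eq:UP} with $\nu=d/(1+\gamma)$.
\end{Proposition}

\begin{proof}
We have $\nu>1$. Fix $\beta$ with $\gamma/(d-1)<\beta<1$. For $k\in\N$ put $L=2^k$ and $\lambda=L^{1/(\nu-1)}$, so that
\begin{equation}\label{eq:scales}
 \lambda L=\kappa\qquad\text{and}\qquad\lambda^{d-1}/L=\kappa^\gamma .
\end{equation}
We construct a set $F^k$ which satisfies \eqref{eq:UP} for this value of $\lambda$, with $K$ independent of $k$. Then $F=\bigcup_kF^k$ satisfies \eqref{eq:UP}.

\emph{Step 1: Reduction to hyperplanes.} Let $f\in\PW_\lambda$, $D=\lambda^{-1}\nabla$, $N=\lceil6\kappa\rceil$, and
\[
 \mu(l,j)=\norm{D_1^lB^jf}_{L\Z\times\R^{d-1}} .
\]
Taylor's formula in $x_1$ and \eqref{eq:scales} give $\norm f_\infty\leq\sum_{l<N}\kappa^l\mu(l,0)/l!+\kappa^N\norm f_\infty/N!$. As $\kappa^N/N!\leq1/2$, we obtain $\norm f_\infty\leq2\e^\kappa\max_{l<N}\mu(l,0)$.

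The operator $B$ is a polynomial in $D$ with coefficients bounded uniformly in $\lambda$, and the coefficient of $D_1^m$ has modulus at least $c$. Solving for $D_1^m$ and using Bernstein's inequality in $x_2,\dots,x_d$, we get
\[
 \mu(l+m,j)\leq K\max\{\mu(l,j+1),\ \mu(l,j),\dots,\mu(l+m-1,j)\}.
\]
Each application lowers the first index and does not raise the sum of the two indices. Hence
\[
 \norm f_\infty\leq\e^{K\kappa}\max_{l<m,\ j<N}\mu(l,j).
\]
For $0<h\leq1$ let $H=L\Z+(h/\lambda)\{0,\dots,m-1\}$. Comparing $D_1^l$ with the $l$-th forward difference quotient gives, for $l<m$,
\[
 \mu(l,j)\leq Kh^{-m}\norm{B^jf}_{H\times\R^{d-1}}+Kh\norm{B^jf}_\infty .
\]
Since $\norm{B^jf}_\infty\leq K^j\norm f_\infty$, we can choose $h=\e^{-K_1\kappa}$ with a large constant $K_1$ and absorb the last term. Thus
\begin{equation}\label{eq:planes}
 \norm f_\infty\leq\e^{K\kappa}\max_{j<N}\norm{B^jf}_{H\times\R^{d-1}} .
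\end{equation}

\emph{Step 2: Sampling along the hyperplanes.} Let $n=2^q$, $q\in\N$, satisfy $\kappa^\beta\leq n<2\kappa^\beta$. Put $\rho_j=\exp(-2^{j/\beta})$ and
\[
 \mathcal C=\Bigl\{\sum_{j=1}^q\sigma_j\rho_j:\sigma_j\in\{0,1\}\Bigr\},\qquad Y=\frac1{6\lambda}(n\Z+\mathcal C).
\]
We have $\rho_1\leq1/4$ and $\rho_{j+1}\leq\rho_j/4$. So $\mathcal C$ consists of $n$ points in $[0,1/2]$, and two points whose digits first differ in place $j$ have distance at least $\rho_j/2$. Each point has $2^{q-j}$ such partners.

Let $g$ be a bounded function on $\R$ with Fourier transform supported in $[-1/6,1/6]$. Every $x\in\R$ lies within distance $n$ of all points of some block $nl+\mathcal C$, $l\in\Z$. We interpolate $g$ on this block. The error at $x$ is at most $n^n\norm{g^{(n)}}_\infty/n!\leq(\e/6)^n\norm g_\infty\leq\norm g_\infty/2$. Since $\beta<1$, the Lagrange basis polynomials are bounded at $x$ by
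\[
 (2n)^n\exp\Bigl(\sum_{j=1}^q2^{q-j}2^{j/\beta}\Bigr)\leq\exp(Kn^{1/\beta})\leq\e^{K\kappa}.
\]
Therefore $\norm g_\infty\leq\e^{K\kappa}\norm g_{n\Z+\mathcal C}$. After rescaling, we apply this to $B^jf$ in each of the variables $x_2,\dots,x_d$. Together with \eqref{eq:planes} this proves \eqref{eq:UP} for $F^k=H\times Y^{d-1}$ and the given $\lambda$.

\emph{Step 3: Thinness.} Let $\eps=\e^{-\ell}$ with $\ell\geq1$, and let $j\geq1$ be minimal with $2^j\geq\ell^\beta$. Then $\rho_j\leq\eps$ and $2^{j-1}\leq\ell^\beta$. Grouping the points by their first $j-1$ digits, we cover $\mathcal C$ by at most $\min\{n,\ell^\beta\}$ intervals of length $2\eps$. The same holds for $\mathcal C/(6\lambda)$. So the periodic set $Y_\eps$ has density at most $24\eps\lambda\min\{1,\ell/\kappa\}^\beta$, while $H_\eps$ has density at most $2m\eps/L$. By \eqref{eq:scales},
\[
 N_{F^k}(\eps)\leq K\kappa^\gamma\min\{1,\ell/\kappa\}^{\beta(d-1)},\qquad\kappa=2^{k\nu/(\nu-1)} .
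\]
As $0<\gamma<\beta(d-1)$, the sum of these bounds over all $k$ is at most $K\ell^\gamma$. Finally, for every $k_0$, all $F^k$ with $k>k_0$ are contained in $(2^{k_0}\Z+[0,m])\times\R^{d-1}$. Since upper density is finitely subadditive,
\[
 N_F(\eps)\leq K\ell^\gamma+(m+2)2^{-k_0}\eps^{-d}.
\]
Letting $k_0\to\infty$ shows that $F$ is $\gamma$-thin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sufficient}]
Take $F$ from Proposition~\ref{prop:lattice} if $\gamma=0$, and from Proposition~\ref{prop:cantor} otherwise. The assumption $m(1+\gamma)>d$ means $\nu<m$, so Proposition~\ref{prop:LR} and \eqref{eq:hoelder} give the assertion.
\end{proof}

\section{Discussion of related questions}\label{sec:discussion}

\subsection{The critical exponent}
Let $d>m$ and $\gamma=d/m-1$. Theorem~\ref{thm:necessary}(b) shows that a $\gamma$-thin control set needs a positive minimal time. We do not know whether this time can be finite. For $d=m$ we do not know whether the rate $\ln\ln(1/\eps)$ in \eqref{eq:entropy} is attained. Our construction only shows that it cannot be replaced by a positive power of $\ln(1/\eps)$. We have also not determined the exact order of the optimal cost for positive $\gamma\geq d-1$.

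\subsection{Thinness in each unit cube}
The sets in Proposition~\ref{prop:cantor} are thin on average. We make no such claim for their intersection with each individual unit cube. If one requires $O(\ln^\gamma(1/\eps))$ covering cubes uniformly in every unit cube, the necessary conditions still apply, and they are still sharp for $\gamma=0$. Whether they are sharp for $\gamma>0$ is left open, as is the corresponding question on bounded domains, where the hyperplanes cannot be moved apart.

\appendix
\section{A necessary condition for observability with finitely many outputs}

The following bound is a quantitative form of the M\"untz (or Blaschke) condition for vector-valued exponential sums. Its proof rests on the classical Lyapunov identity for the observability Gramian.

\begin{Theorem}\label{thm:muentz}
Let $V$ be a finite-dimensional complex vector space, $H\colon V\to V$ a linear map with spectrum in the open right half-plane, $O\colon V\to\C^n$ linear, and $\tau>0$. For $v\in V$ put $z_v(t)=O\e^{-tH}v$. Assume that $v\mapsto z_v$ is injective and that
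\[
 \norm{z_v}_{L_2(\tau,\infty)}\leq\tfrac12\norm{z_v}_{L_2(0,\infty)}\qquad\text{for all }v\in V.
\]
Then $\re\operatorname{tr}H^{-1}\leq2n\tau$.
\end{Theorem}

\begin{proof}
We equip $V$ with the Hilbert norm $\norm v=\norm{z_v}_{L_2(0,\infty)}$, so that $\norm{\e^{-tH}v}^2=\int_t^\infty\abs{z_v}^2$. Differentiation at $t=0$ gives
\begin{equation}\label{eq:lyapunov}
 2\re\langle Hv,v\rangle=\abs{Ov}^2 .
\end{equation}
The assumption says that $\norm{\e^{-\tau H}}\leq1/2$. Splitting $(0,\infty)$ into intervals of length $\tau$, we obtain
\[
 \abs{OH^{-1}v}=\Bigl\lvert\int_0^\infty z_v(t)\drm t\Bigr\rvert\leq\sum_{k\geq0}\sqrt\tau\,\norm{\e^{-k\tau H}v}\leq2\sqrt\tau\,\norm v .
\]
Since $OH^{-1}$ has rank at most $n$, the square of its Hilbert--Schmidt norm is at most $4n\tau$. For an orthonormal basis $(v_i)$ of $V$, identity \eqref{eq:lyapunov} with $v=H^{-1}v_i$ yields
\[
 2\re\operatorname{tr}H^{-1}=\sum_i\abs{OH^{-1}v_i}^2\leq4n\tau .\qedhere
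\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{AGHJKR} A.~Aldroubi, K.~Gr\"ochenig, L.~Huang, P.~Jaming, I.~Krishtal, and J.~L. Romero. Sampling the flow of a bandlimited function. arXiv:2004.14032.
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BGST} C.~Bombach, D.~Gallaun, C.~Seifert, and M.~Tautenhahn. Observability and null-controllability for parabolic equations in $L_p$-spaces. arXiv:2005.14503.
\bibitem{BM} N.~Burq and I.~Moyano. Propagation of smallness and control for heat equations. arXiv:1912.07402.
\bibitem{Carja} O.~C\^arj\u{a}. On constraint controllability of linear systems in Banach spaces. \emph{J. Optim. Theory Appl.} 56 (1988), 215--225.
\bibitem{Coron} J.-M. Coron. \emph{Control and Nonlinearity}. American Mathematical Society, 2007.
\bibitem{Dolecki} S.~Dolecki. Observability for the one-dimensional heat equation. \emph{Studia Math.} 48 (1973), 291--305.
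\bibitem{EV} M.~Egidi and I.~Veseli\'c. Sharp geometric condition for null-controllability of the heat equation on $\R^d$ and consistent estimates on the control cost. \emph{Arch. Math.} 111 (2018), 85--99.
\bibitem{ER} A.~F.~M. ter Elst and D.~W. Robinson. Elliptic operators on Lie groups. \emph{Acta Appl. Math.} 44 (1996), 133--150.
\bibitem{GST} D.~Gallaun, C.~Seifert, and M.~Tautenhahn. Sufficient criteria and sharp geometric conditions for observability in Banach spaces. \emph{SIAM J. Control Optim.} 58 (2020), 2639--2657.
\bibitem{GLMO} A.~W. Green, K.~Le~Balc'h, J.~Martin, and M.-A. Orsoni. On the dimension of observable sets for the heat equation. arXiv:2407.20954.
\bibitem{HWW} S.~Huang, G.~Wang, and M.~Wang. Observability inequality, log-type Hausdorff content and heat equations. arXiv:2411.11573.
\bibitem{LR} G.~Lebeau and L.~Robbiano. Contr\^ole exact de l'\'equation de la chaleur. \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.
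\bibitem{MRR} P.~Martin, L.~Rosier, and P.~Rouchon. Null controllability of the heat equation using flatness. \emph{Automatica} 50 (2014), 3067--3076.
\bibitem{Miller} L.~Miller. A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups. \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010), 1465--1485.
\bibitem{Vieru} A.~Vieru. On null controllability of linear systems in Banach spaces. \emph{Systems Control Lett.} 54 (2005), 331--337.
\bibitem{WWZZ} G.~Wang, M.~Wang, C.~Zhang, and Y.~Zhang. Observable set, observability, interpolation inequality and spectral inequality for the heat equation in $\R^n$. \emph{J. Math. Pures Appl.} 126 (2019), 144--194.
\bibitem{WZZ} M.~Wang, C.~Zhang, and L.~Zhang. Observability on lattice points for heat equations and applications. arXiv:1812.00356.
\bibitem{Xie} S.~Xie. Observability inequalities for heat equations with critical log-type Hausdorff content. arXiv:2612.09649.
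\end{thebibliography}

\end{document}
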